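# Minimax grid errors in the robust pricing of variance and volatility swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-independent price bounds are usually computed by restricting the stock to a grid. We study the worst-case error of this restriction for swaps with $m\ge3$ monitoring dates, when $n$ grid points are added to the quoted strikes and $n$ is large. Interest rates are null and the stock lies in a fixed interval $[L,M]\subset(0,\infty)$. Let $k=\min(m,n)$.

For variance swaps, the smallest worst-case error that a grid can achieve is $\Theta(k/n^2)$. For volatility swaps, it is of order $1/n$ for the super-replicating price and $1/n+k^{3/2}/n^2$ for the sub-replicating price, up to a factor $\sqrt{\ln\ln n}$ in the terms $1/n$. The last rate is attained by a grid that clusters at the spot, whereas the geometric grid has error $\Theta(\sqrt k/n)$. The previous bounds were $O(m/n^2)$ for variance swaps and $O(m^2/n)$ for volatility swaps.

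The upper bounds rest on a rounding of martingales that preserves call prices and changes the realized variance by the order of the mesh in $L^1$, whatever the number of dates. The lower bounds use $O(n)$ strikes per date and hold even if the grid depends on the strikes.

**Keywords:** robust replication, variance swaps, volatility swaps, discretization error, lower bounds, Skorokhod embedding.

## 1 Introduction

Finitely many call prices leave a range of possible prices for a path-dependent derivative. Kahalé (2017) computes the endpoints of this range by convex programming. His method applies to discretely monitored variance and volatility swaps and allows jumps. It requires a finite state space, so the stock is restricted to the strikes and to a geometric grid of size $n$. With $m$ dates, his Theorem 5.3 bounds the resulting error by $O(m/n^2)$ for variance swaps. His Theorem 5.4 bounds the part of the error due to the stock grid by $O(m^2/n)$ for capped volatility swaps, with a constant that depends on the call prices.

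These estimates determine the running time of the method. Both deteriorate with $m$, which is 252 for a one-year contract. This raises three questions. Must the error grow with $m$? Is the volatility swap really harder to discretize than the variance swap? Would another grid do better?

Discretization has also been studied in martingale optimal transport. Guo and Obłój (2019) prove convergence of relaxed linear programs and give a rate for two dates. Bäuerle and Schmithals (2019) and Jourdain and Pagès (2020) give further quantitative results for two dates. In continuous time, Dolinsky and Soner (2014) discretize payoffs that are Lipschitz in the uniform norm. These results do not answer the questions above, since the Lipschitz constant of the realized volatility in that norm is of order $\sqrt m$. We know of no earlier error bound for these swaps that is uniform in $m$, and of no lower bound.

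This paper gives both. We consider one stock in a fixed interval $[L,M]$, with null interest rates, $m\ge3$ and $n$ large, and we take the worst case over call quotes. Set

$$k=\min(m,n),\qquad \kappa=\sqrt{\min(m,\ln\ln n)}.$$

Up to constant factors, the errors are as follows.

| Price | Kahalé (2017) | Upper bound here | Lower bound, any grid |
|---|---|---|---|
| Variance swap, either side | $m/n^2$ | $k/n^2$ | $k/n^2$ |
| Volatility swap, super-replication | $m^2/n$ | $\kappa/n$ | $1/n$ |
| Volatility swap, sub-replication | $m^2/n$ | $\kappa/n+k^{3/2}/n^2$ | $1/n+k^{3/2}/n^2$ |

The factor $\kappa$ is the only gap, and we do not know whether it is needed. The results have the following consequences.

- The error stops growing with $m$. For $m\ge n$, it is $\Theta(1/n)$ for variance swaps.
- The two prices of a volatility swap behave differently. For $m\ge n$, the error is $n^{-1+o(1)}$ for the upper price but $\Theta(n^{-1/2})$ for the lower price.
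- The geometric grid is optimal for variance swaps, but not for the lower price of a volatility swap, where its error is $\Theta(\sqrt k/n)$.
- When $m/n$ is large, the error $n^{-1/2}$ already occurs with one fixed call quote, provided the strike lies between the spot and $(L+M)/2$ and the cap is low enough.

Several tools are borrowed. We embed the stock in a Brownian motion by the randomized two-point scheme of Skorokhod (1965). We then run the Brownian motion until it meets the grid, in the spirit of Dolinsky and Soner (2014). The resulting marginals are the dual quantizations of Pagès and Wilbertz (2012). Our contribution to this construction is the comparison of realized variances, which uses exponential supermartingales as in the theory of self-normalized processes (de la Peña, Klass and Lai 2004). Models that drift in one direction and jump once in the other are known to be extremal for variance swaps (Hobson and Klimmek 2012, Kahalé 2016), and most of our lower bounds use models of this kind.

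Section 2 defines the errors and Section 3 states the rounding theorem. Section 4 derives the rates, Section 5 gives two extensions, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 The modelling framework

Fix $0<L<S_0<M$ and a cap $\bar\nu\in(0,\infty]$. The positive constants $c$, $C$, $n_0$, and those behind the $O$ and $\Theta$ notation, depend only on these four numbers. They may change from line to line.

A *model* is a martingale $S=(S_0,\dots,S_m)$ with values in $[L,M]$. Its realized variance is

$$V(S)=\sum_{i=1}^m\ln^2(S_i/S_{i-1}).$$

Omitting annualization factors, the variance swap pays $\psi_{\rm var}=V$ and the volatility swap pays $\psi_{\rm vol}=\min(\bar\nu,\sqrt V)$. The case $\bar\nu=\infty$ is the uncapped swap.

A *call family* $\mathcal C$ is a finite set of pairs $(i,K)$ with $1\le i\le m$ and $L<K<M$. A model is *calibrated* to $\pi\in\mathbb R^{\mathcal C}$ if $E(S_i-K)^+=\pi_{i,K}$ for all $(i,K)\in\mathcal C$. We call $\pi$ *consistent* if such a model exists.

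For $F\subseteq[L,M]$, let $\pi_{\sup}(F)$ and $\pi_{\inf}(F)$ be the supremum and infimum of $E\psi$ over calibrated $F$-valued models. By the usual duality, these are the best super-replicating and sub-replicating prices (see Kahalé 2017, Theorem 3.2, and Bouchard and Nutz 2015). We work directly with the definition by models.

### 2.2 The discretization error

Given a finite grid $G\subset[L,M]$, let $F$ be the union of $G$, the strikes and $\{L,S_0,M\}$. For consistent $\pi$, set

$$\Delta^+_\psi(G,\mathcal C,\pi)=\pi_{\sup}([L,M])-\pi_{\sup}(F),\qquad \Delta^-_\psi(G,\mathcal C,\pi)=\pi_{\inf}(F)-\pi_{\inf}([L,M]).$$

Calibrated $F$-valued models exist, by the construction in Section 3. The worst-case error of $G$ and the minimax error are

$$\Delta^\pm_\psi(G)=\sup_{\mathcal C,\pi}\Delta^\pm_\psi(G,\mathcal C,\pi),\qquad \mathcal E^\pm_\psi(m,n)=\sup_{\mathcal C}\ \inf_{|G|\le n}\ \sup_\pi\ \Delta^\pm_\psi(G,\mathcal C,\pi).$$

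In $\mathcal E^\pm_\psi$, the grid may depend on $m$, the payoff and the strikes, but not on the prices. Clearly $\mathcal E^\pm_\psi(m,n)\le\Delta^\pm_\psi(G)$ if $|G|\le n$.

**Remark 2.1.** Kahalé assumes that the prices satisfy the no-arbitrage inequalities strictly. This holds in the interior of the set of consistent vectors, and restricting $\pi$ to that interior does not change the suprema above.

To see that the interior is non-empty, suppose that a non-zero call portfolio has the same price in all models. Consider models that move only at its last maturity. They show that the payoff due at that maturity is affine, a contradiction.

Next, $\pi_{\sup}(F)$ is the value of a linear program, so it is continuous on the polytope of consistent vectors. The function $\pi_{\sup}([L,M])$ is bounded and concave. As we approach $\pi$ along a segment from an interior point, the lower limit of $\Delta^+_\psi$ is therefore at least its value at $\pi$. The same argument applies to $\Delta^-_\psi$.

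### 2.3 Two grids

A *cell* of $F$ is an open interval $(x,x')$ between consecutive points of $F$. Its *width* is $\ln(x'/x)$. With $N=\lfloor n/2\rfloor$, define the geometric and graded grids

$$G^{\rm geo}_n=\{L(M/L)^{j/n}:0<j<n\},$$

$$G^{\rm gr}_n=\{S_0(z/S_0)^{(j/N)^2}:z\in\{L,M\},\ 0<j<N\}.$$

The first is Kahalé's. Both have at most $n$ points and yield cells of width $O(1/n)$. For the graded grid, the cell containing $x$ has width

$$O\big(|\ln(x/S_0)|^{1/2}/n+1/n^2\big).\tag{2.1}$$

## 3 Rounding a martingale

**Theorem 3.1.** *Let $F\subset[L,M]$ be a finite set that contains $L$, $S_0$ and $M$, and whose cells have width at most $h\le1/16$. Every model $S$ can be coupled with an $F$-valued model $S'$ such that*

$$E(S'_i-K)^+=E(S_i-K)^+\qquad(1\le i\le m,\ K\in F)$$

*and, with $V=V(S)$ and $V'=V(S')$,*

$$E|V'-V|\le Ch,\qquad |EV'-EV|\le Cmh^2,\qquad|\sqrt{V'}-\sqrt V|\le2h\sqrt m.\tag{3.1}$$

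*Let $H$ be the largest width of a cell that contains some $S_i$, with $H=0$ if there is none. There is a random variable $\theta\ge0$ with $E\theta\le Ch\sqrt{\ln\ln(1/h)}$ such that*

$$\sqrt V-\theta\le\sqrt{V'}\le\sqrt{V+8mH^2}+\theta.\tag{3.2}$$

The construction is as follows. Let $W$ be a Brownian motion started at $S_0$. Every law on $[L,M]$ with mean $x$ is a mixture of laws with mean $x$ carried by at most two points (Skorokhod 1965). Set $\tau_0=0$. At step $i$, draw a pair $u_i\le S_i\le v_i$ from this decomposition of the conditional law of $S_{i+1}$ given $S_0,\dots,S_i$. The draw uses a fresh uniform variable independent of $W$. Set

$$\tau_{i+1}=\inf\{t\ge\tau_i:W_t\in\{u_i,v_i\}\},\qquad S_{i+1}=W_{\tau_{i+1}}.$$

Then $S$ has the prescribed law. The rounded model is

$$S'_i=W_{\tau'_i},\qquad \tau'_i=\inf\{t\ge\tau_i:W_t\in F\}.$$

The times $\tau'_i$ are non-decreasing and $W$ stays in $[L,M]$ until $\tau'_m$, so $S'$ is a martingale. A call with strike in $F$ is affine on the closure of each cell, so optional stopping shows that its price is unchanged. These two facts hold for any $h$. Appendix A proves (3.1) and (3.2).

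The asymmetry in (3.2) is what separates the two prices of a volatility swap. Rounding can hardly lower the realized volatility, but it can raise it substantially.

## 4 Minimax rates

### 4.1 Quotes that are hard for every grid

**Proposition 4.1.** *For $m\ge3$ and $n\ge n_0$, there is a call family $\mathcal C$ with $8n+3$ strikes at each date and the following property. For every grid $G$ with $|G|\le n$, each of the inequalities*

$$\Delta^\pm_{\rm var}(G,\mathcal C,\pi)\ge c\,\frac k{n^2},\qquad\Delta^-_{\rm vol}(G,\mathcal C,\pi)\ge c\,\frac{k^{3/2}}{n^2},\tag{4.1}$$

$$\Delta^\pm_{\rm vol}(G,\mathcal C,\pi)\ge\frac cn\tag{4.2}$$

*holds for some consistent $\pi$. If $G=G_n^{\rm geo}$, so does $\Delta^-_{\rm vol}(G,\mathcal C,\pi)\ge c\sqrt k/n$.*

The proof is in Appendix B. For (4.1), the quotes force the stock to drift across intervals that contain no grid point. An unrestricted model can cross such an interval in two steps, which halves the variance realized there. A grid model cannot. The bound (4.2) uses only three dates. There, an unrestricted model gains by waiting one period in the middle of a cell before moving to an endpoint.

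### 4.2 Variance swaps

**Theorem 4.1.** *For $m\ge3$ and $n\ge n_0$,*

$$c\,\frac k{n^2}\le\mathcal E^\pm_{\rm var}(m,n)\le\Delta^\pm_{\rm var}(G^{\rm geo}_n)\le C\,\frac k{n^2}.$$

*Proof.* The lower bound is (4.1). For the upper bound, round any calibrated model by Theorem 3.1, with $h=O(1/n)$. The rounded model is calibrated because $F$ contains the strikes. By (3.1), the expected payoff changes by at most $C\min(h,mh^2)$. □

Thus Kahalé's bound $O(m/n^2)$ cannot be improved for $m\le n$, with any grid. For $m>n$, it is too large by a factor of order $m/n$.

### 4.3 Volatility swaps

**Theorem 4.2.** *For $m\ge3$, $n\ge n_0$ and $G\in\{G_n^{\rm geo},G_n^{\rm gr}\}$,*

$$\frac cn\le\mathcal E^+_{\rm vol}(m,n)\le\Delta^+_{\rm vol}(G)\le C\,\frac\kappa n,\tag{4.3}$$

$$c\Big(\frac1n+\frac{k^{3/2}}{n^2}\Big)\le\mathcal E^-_{\rm vol}(m,n)\le\Delta^-_{\rm vol}(G^{\rm gr}_n)\le C\Big(\frac\kappa n+\frac{k^{3/2}}{n^2}\Big),\tag{4.4}$$

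$$c\,\frac{\sqrt k}n\le\Delta^-_{\rm vol}(G_n^{\rm geo})\le C\,\frac{\sqrt k}n.\tag{4.5}$$

*Proof.* The lower bounds follow from Proposition 4.1. For the upper bounds, round a calibrated model as before. The map $x\mapsto\min(\bar\nu,x)$ is non-decreasing and 1-Lipschitz. It therefore suffices to bound $E(\sqrt V-\sqrt{V'})^+$ for $\Delta^+$, and $E(\sqrt{V'}-\sqrt V)^+$ for $\Delta^-$.

Since $|\sqrt{V'}-\sqrt V|\le|V'-V|^{1/2}$, (3.1) gives, for both grids,

$$E|\sqrt{V'}-\sqrt V|\le C\min(\sqrt h,h\sqrt m)\le C\sqrt k/n.$$

This proves (4.5). It also proves (4.3) and (4.4) when $m\le\ln\ln n$, and (4.4) when $m\ge n$. The first inequality in (3.2) gives the rest of (4.3).

For the rest of (4.4), the Cauchy–Schwarz inequality gives $|\ln(S_i/S_0)|\le\sqrt{mV}$. By (2.1),

$$8mH^2\le C\big(m^{3/2}\sqrt V/n^2+m/n^4\big).$$

Hence $\sqrt{V+8mH^2}\le\sqrt V+Cm^{3/2}/n^2$, and the second inequality in (3.2) concludes the proof. □

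For example, when $m$ is of order $n^{2/3}$, replacing the geometric grid by the graded grid reduces the sub-replication error from $\Theta(n^{-2/3})$ to $n^{-1+o(1)}$.

### 4.4 A single call

The quotes in Proposition 4.1 vary with $n$. For low caps, the slow rate $n^{-1/2}$ also occurs with one fixed quote, even if the grid depends on its price.

**Theorem 4.3.** *Assume that $S_0<K<(L+M)/2$ and $\bar\nu^2\le(K-S_0)(M-K)/M^2$. Suppose that the only quoted call has strike $K$, maturity $m$ and price $p(M-K)$, where $0<p<(S_0-L)/(M-L)$. Then, for the volatility swap and every finite $F\subset[L,M]$ containing $L,S_0,K,M$,*

$$\pi_{\inf}(F)-\pi_{\inf}([L,M])\ge\frac{\bar\nu p(K-S_0)}{4M\sqrt{|F|}}-\frac{\ln(S_0/L)}{\sqrt m}.$$

The proof is in Appendix C. The range of $p$ covers all interior prices of the call.

By (4.3) and (4.5), the term $O(m^2/n)$ in Kahalé's Theorem 5.4 can be replaced by $O(\sqrt m/n)$. Taking $m$ to be a large multiple of $n$ in Theorem 4.3 shows that the exponent $1/2$ cannot be lowered in general, even if the constant may depend on the quotes.

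### 4.5 Discussion of results

Our rates are worst-case statements, but the experiments in Kahalé (2017) show a similar pattern. For the variance swap with $m=252$ (his Table 8), the estimated error roughly halves when $n$ doubles from 50 to 100, and again from 100 to 200. This is the behaviour of $1/n$ rather than $m/n^2$.

For the volatility swap with $m=252$ (his Table 12), the sub-replicating prices are 8.04%, 7.63%, 7.30% and 7.06% for $n=50,100,200,400$. Successive differences shrink by factors of about 0.80 and 0.73, to be compared with $2^{-1/2}\approx0.71$. The super-replicating prices move by only 0.06 percentage points over three doublings. That experiment uses a different grid for sub-replication and refines a second state variable at the same time, so the comparison is only indicative.

## 5 Extensions

### 5.1 Options on realized variance

If $\psi=f(V)$ with $f$ Lipschitz, the first inequality in (3.1) shows that both errors on $G_n^{\rm geo}$ are at most $C\,\mathrm{Lip}(f)/n$, for all $m$ and all quotes. This covers calls and puts on variance, and capped variance swaps.

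### 5.2 Discretizing the running volatility

Let $\bar\nu<\infty$. For volatility swaps, Kahalé also restricts the running volatility to $\Lambda=\{j\bar\nu/n':0\le j\le n'\}$, at an additional cost of $O(m/n')$. His experiments interpolate the value function linearly between points of $\Lambda$ (his Appendix K). We show that this variant also has an error bound uniform in $m$.

Let $\phi$ be the vector of call payoffs, and let $J(\beta)$ be the supremum of $E(\psi_{\rm vol}-\beta^T\phi)$ over all $F$-valued models. By linear programming duality, $\pi_{\sup}(F)=\inf_\beta(\beta^T\pi+J(\beta))$. The algorithm replaces $J(\beta)$ by the value $\tilde J(\beta)$ of the interpolated dynamic program.

**Proposition 5.1.** *Linear interpolation changes $\pi_{\sup}(F)$ and $\pi_{\inf}(F)$ by at most $\bar\nu\sqrt{\min(m,n')}/n'$.*

*Proof.* Let $f_i(\nu)=\min\big(\bar\nu,\sqrt{\nu^2+\ln^2(S_{i+1}/S_i)}\big)$. The capped running volatility satisfies $\nu_0=0$ and $\nu_{i+1}=f_i(\nu_i)$. Interpolation amounts to using a state $\tilde\nu_i\in\Lambda$ instead, where $\tilde\nu_0=0$ and $\tilde\nu_{i+1}$ is a mean-preserving random rounding of $f_i(\tilde\nu_i)$ to its neighbours in $\Lambda$. Thus $\tilde J(\beta)$ is the supremum of $E(\tilde\nu_m-\beta^T\phi)$ over $F$-valued martingales whose transitions may depend on past roundings.

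Fix such a martingale and let $\delta=\bar\nu/n'$. Since $\tilde\nu_i\in\Lambda$ and $f_i(\tilde\nu_i)\ge\tilde\nu_i$, the conditional variance of the rounding is at most $\delta\min(\delta,f_i(\tilde\nu_i)-\tilde\nu_i)$. Also, $\sum_iE(f_i(\tilde\nu_i)-\tilde\nu_i)=E\tilde\nu_m\le\bar\nu$. As $f_i$ is 1-Lipschitz, induction gives

$$E(\tilde\nu_m-\nu_m)^2\le\min(m\delta^2,\delta\bar\nu).$$

Hence $|\tilde J(\beta)-J(\beta)|\le\bar\nu\sqrt{\min(m,n')}/n'$ for every $\beta$. The same argument applies to $-\psi_{\rm vol}$. □

For a fixed number of calls, one pass of Kahalé's dynamic program takes $O(mn^2n')$ operations. His estimates guarantee precision $\epsilon$ at a cost of $O(m^6\epsilon^{-3})$ per pass. By Theorem 4.2 and Proposition 5.1, it suffices to take $n$ and $n'$ of order $\min(\sqrt m/\epsilon,\epsilon^{-2})$ on the geometric grid. The cost per pass is then $O(\min(m^{5/2}\epsilon^{-3},m\epsilon^{-6}))$.

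## 6 Conclusion

For a stock confined to a compact interval of positive prices, we have determined the minimax grid error of variance swaps up to constants. For volatility swaps, we have determined it up to a factor $\sqrt{\ln\ln n}$. That factor disappears when $m$ is bounded and, for the sub-replicating price, when $m\ge n^{2/3}(\ln\ln n)^{1/3}$. Whether it is needed in the remaining cases is open. The lower bounds concern methods that restrict the stock to one grid shared by all dates. They do not rule out faster convergence for particular quotes, or for methods of another kind.

## A Proof of Theorem 3.1

Let $(\mathcal F_t)$ be the filtration of $W$, with the auxiliary uniform variables included in $\mathcal F_0$. Put $Z=\ln W$ and $\hat x=e^x-1$. For $|x|\le\ln(M/L)$, we have $|\hat x|\le C|x|$ and $|\hat x-x|\le Cx^2$. For $|x|\le h$, we have $|\hat x|\le2|x|$.

### A.1 A common refinement

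Set $\tau_{m+1}=\tau'_m$. For $0\le i\le m$, let $\rho_i=\min(\tau'_i,\tau_{i+1})$ and

$$a_i=Z_{\rho_i}-Z_{\tau_i},\qquad s_i=Z_{\tau_{i+1}}-Z_{\rho_i},\qquad r_i=a_i+s_i,\qquad d_i=Z_{\tau'_i}-Z_{\tau_i}.$$

Then $a_0=s_m=0$ and $|a_i|,|d_i|\le H\le h$. The log-returns of $S'$ and $S$ differ by $d_i-d_{i-1}$, so the triangle inequality in $\mathbb R^m$ gives the third bound in (3.1).

We compare both $V$ and $V'$ with

$$Q=\sum_{i=0}^m(a_i^2+s_i^2).$$

Each of $Q$ and $V'$ is at most $L^{-2}$ times a sum of squared increments of a bounded martingale. Hence $EQ+EV'\le C$. Since $V=\sum_{i<m}r_i^2$,

$$V-Q=2\sum_{i<m}a_is_i-a_m^2.\tag{A.1}$$

Call an index $i$ *closed* if $\tau'_i\le\tau_{i+1}$. The indices $0$ and $m$ are closed. If $i$ is not closed, then $s_i=0$ and $\tau'_{i+1}=\tau'_i$. If $j-1<j'$ are consecutive closed indices, then $S'_j=\dots=S'_{j'}$ and

$$\ln(S'_j/S'_{j-1})=s_{j-1}+d_j,\qquad d_j=a_j+\dots+a_{j'}.$$

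For $j\le i\le j'$, put $b_i=a_j+\dots+a_{i-1}=Z_{\tau_i}-Z_{\tau_j}$. This variable is $\mathcal F_{\tau_i}$-measurable. Moreover $|b_i|\le h$, because $W$ stays in one cell during $[\tau_j,\tau_i]$ when $i>j$. Expanding the squares gives

$$V'-Q=2\sum_{i=1}^ms_{i-1}d_i+2\sum_{i=1}^mb_ia_i.\tag{A.2}$$

Define

$$N_1=\sum_{i<m}\hat a_i(\hat r_i-\hat a_i),\qquad N_2=\sum_{i=1}^ms_{i-1}\hat d_i,\qquad N_3=\sum_{i=1}^mb_i\hat a_i.$$

Each is a sum of martingale differences:

- The $i$th term of $N_1$ equals $\hat a_i(1+\hat a_i)\hat s_i$, which is centered given $\mathcal F_{\rho_i}$.
- Let $\sigma_i=\max(\tau_i,\tau'_{i-1})$, so that $\tau'_{i-1}\le\sigma_i\le\tau'_i$. The $i$th term of $N_2$ equals $s_{i-1}(W_{\tau'_i}/W_{\sigma_i}-1)$, since $\sigma_i=\tau_i$ whenever $s_{i-1}\ne0$. It is centered given $\mathcal F_{\sigma_i}$.
- The $i$th term of $N_3$ is centered given $\mathcal F_{\tau_i}$.

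Orthogonality gives $EN_j^2\le Ch^2EQ\le Ch^2$ for $j=1,2,3$.

We now replace the sums in (A.1) and (A.2) by these martingales. We have

$$|\hat a_i(1+\hat a_i)\hat s_i-a_is_i|\le Ch(a_i^2+s_i^2),\qquad|b_i(\hat a_i-a_i)|\le Cha_i^2,$$

and $|s_{i-1}(\hat d_i-d_i)|\le Ch|s_{i-1}d_i|$. When $s_{i-1}\neq0$, we also have $|d_i|\le|s_{i-1}|+|\ln(S'_i/S'_{i-1})|$. Therefore, pathwise,

$$V-Q=2N_1+O(hQ+h^2),\qquad V'-Q=2N_2+2N_3+O(h(Q+V')).\tag{A.3}$$

This proves the first bound in (3.1).

For the second, we show that every term in (A.1) and (A.2) has expectation $O(h^2)$. This is clear for $a_m^2$ and $b_ia_i$. It holds for $s_{i-1}d_i$ because $s_{i-1}\hat d_i$ is centered.

Finally, $E(s_i\mid\mathcal F_{\rho_i})=j_i(W_{\rho_i})$, where $j_i$ is the chord of $\ln$ on $[u_i,v_i]$ minus $\ln$, and $j_i=0$ if $u_i=v_i$. The function $j_i$ is $\mathcal F_{\tau_i}$-measurable, bounded by $C$ and $(1/L)$-Lipschitz. Since $E(a_i\mid\mathcal F_{\tau_i})=O(h^2)$,

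$$E(a_is_i)=E(a_ij_i(S_i))+O(h^2)=O(h^2).$$

### A.2 Exponential bounds

Let $N_4=-\sum_{i<m}\hat a_i\hat r_i$, so that

$$-N_1\le N_4+4mH^2.\tag{A.4}$$

**Lemma A.1.** *For $X\in\{N_1,\pm N_2,\pm N_3,N_4\}$ and $0<\lambda\le1/(16h^2)$,*

$$E\exp(\lambda X-C\lambda^2h^2Q)\le1.$$

*Proof.* For $\pm N_2$, the $i$th term is centered given $\mathcal F_{\sigma_i}$ and bounded by $2h|s_{i-1}|$. By Hoeffding's lemma, its conditional moment generating function is at most $\exp(2\lambda^2h^2s_{i-1}^2)$. Successive conditioning proves the claim.

For the other cases, we use the inequality $e^{z-z^2}\le1+z$, valid for $|z|\le1/2$. If $\xi_i$ is $\mathcal F_{\tau_{i+1}}$-measurable, $E(\xi_i\mid\mathcal F_{\tau_i})\le0$ and $|\lambda\xi_i|\le1/2$, it gives

$$E\exp\sum_i(\lambda\xi_i-\lambda^2\xi_i^2)\le1.\tag{A.5}$$

Taking $\xi_i=\pm b_i\hat a_i$ settles the case of $\pm N_3$.

For $N_1$ and $N_4$, let $R=1/(8\lambda h)$ and let $t_i$ be the projection of $\hat r_i$ onto $[-R,R]$, for $i<m$. Given $\mathcal F_{\tau_i}$, the variable $\hat r_i$ takes at most two values. This is where the choice of embedding matters. It implies that $t_i=\alpha_i+\gamma_i\hat r_i$, where $\alpha_i$ and $\gamma_i\in[0,1]$ are $\mathcal F_{\tau_i}$-measurable. By optional stopping, $E(\hat a_i\mid\mathcal F_{\tau_i})=0$ and $E(\hat r_i\mid\mathcal F_{\rho_i})=\hat a_i$. Hence

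$$E(\hat a_it_i\mid\mathcal F_{\tau_i})=\gamma_iE(\hat a_i^2\mid\mathcal F_{\tau_i}).$$

Both $\xi_i=\hat a_it_i-\hat a_i^2$ and $\xi_i=-\hat a_it_i$ therefore have non-positive conditional mean. In both cases,

$$|\lambda\xi_i|\le\lambda(2hR+4h^2)\le\tfrac12,\qquad\xi_i^2\le Ch^2(a_i^2+s_i^2).$$

So (A.5) applies. The error due to the projection satisfies

$$\lambda|\hat a_i(\hat r_i-t_i)|\le2\lambda h\,\hat r_i^2/R=16\lambda^2h^2\hat r_i^2,$$

and its sum over $i$ is at most $C\lambda^2h^2Q$. This proves the claim for $N_1$ and $N_4$. □

### A.3 Proof of (3.2)

Let $\lambda_j=2^{-j}/(16h^2)$ for $0\le j\le j^*=\lceil\log_2(1/h)\rceil$. Define

$$\zeta=\ln\Big(1+\sum_X\sum_{j=0}^{j^*}\exp(\lambda_jX-C\lambda_j^2h^2Q)\Big),$$

where $X$ ranges over the six variables of Lemma A.1. By Jensen's inequality, $E\zeta\le\ln(6j^*+7)\le C\ln\ln(1/h)$.

For every $X$ and $j$, we have $X\le C\lambda_jh^2Q+\zeta/\lambda_j$. Choose $\lambda_j$ within a factor two of $\sqrt{\zeta/(h^2Q)}$ if this number lies in $[\lambda_{j^*},\lambda_0]$, and choose the nearer endpoint otherwise. This gives

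$$X\le C\big(h\sqrt{Q\zeta}+hQ+h^2\zeta\big).$$

Put $\theta_0=h(1+\sqrt\zeta+\sqrt Q+\sqrt{V'})$, so that $E\theta_0\le Ch\sqrt{\ln\ln(1/h)}$. By (A.3) and (A.4), the inequality

$$x^2-y^2\le C\big(\theta_0\max(x,y)+\theta_0^2\big),\qquad x,y\ge0,$$

holds when $(x^2,y^2)$ is any of

$$(V,Q),\qquad(Q,V'),\qquad(V',Q),\qquad(Q,V+8mH^2).$$

It implies $x-y\le C\theta_0$. Indeed, this is trivial if $x\le\max(y,\theta_0)$, and otherwise follows on dividing by $x$. With $\theta=C\theta_0$, the first two pairs give the left inequality in (3.2), and the last two give the right one. □

## B Proof of Proposition 4.1

### B.1 The call family

Fix $L<A<S_0<B<M$ with $B-S_0=9(S_0-A)$ and $2\ln(B/A)<\bar\nu$. Let $\eta>0$ be a small constant with $S_0e^{\pm4\eta}\in(A,B)$. It will be decreased finitely many times below, and $n_0$ is chosen after it.

Set $\ell=\eta/n$ and $K_j=S_0e^{j\ell}$. At every date, the strikes are $A$, $B$ and the $K_j$ with $|j|\le4n$. Fix a grid $G$ with $|G|\le n$. Call an interval $(K_j,K_{j+1})$ *empty* if it contains no point of $G$.

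Call the strikes and the points $L,M$ *nodes*. The tent at a node is the piecewise affine function equal to 1 at that node and 0 at the other nodes. It is a combination of cash, stock and calls, so its expectation at date $i$ is the same in all calibrated models. Say that the node is *charged* at date $i$ if this expectation is positive.

In a calibrated model, $S_i$ is almost surely a charged node or lies between two adjacent charged nodes. In our examples, two adjacent charged nodes always bound an empty interval. Hence:

> (∗) Every calibrated $F$-valued model takes its values at charged nodes, and its marginal probabilities are the prices of the tents.

### B.2 Drift across empty intervals

Let $q=\min(\lfloor m/3\rfloor,n)\ge k/5$ and $w=\lceil2n/q\rceil\le3n/q$. Divide the first $qw\le3n$ intervals below $S_0$ into $q$ blocks of $w$ consecutive intervals. At most $n/w\le q/2$ blocks contain no empty interval. Choose one interval in each block, empty if possible. Let $g\ge q/2$ be the number of empty intervals chosen.

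Define a non-increasing sequence $x_0=S_0,x_1,\dots,x_m$ as follows. For $1\le t\le q$, let $x_{3t-2}$ and $x_{3t}$ be the top and bottom of the $t$th chosen interval, counted downwards. Let $x_{3t-1}$ be its geometric midpoint if it is empty, and its bottom otherwise. The sequence is constant after date $3q$.

Let $S$ be the martingale that follows this sequence until it jumps to $M$, where it stays. For small $\eta$,

$$P(S_i=x_i)=\frac{M-S_0}{M-x_i}\ge\frac12.$$

Let $\pi$ be its call prices. Define $S'$ in the same way, with every midpoint replaced by the bottom of its interval.

Consider any calibrated $F$-valued model. By (∗), it lies in $\{x_i,M\}$ at all dates $i$ other than the dates $3t-1$. At date $3t-1$, it is at the top, at the bottom or at $M$. The state $M$ is absorbing. A path at the bottom at date $3t-1$ stays there at date $3t$, since no lower value is then available. After repeated values are deleted, the path therefore has the same law as that of $S'$. So **in every calibrated $F$-valued model, the realized variance has the law of $V'=V(S')$.**

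Couple $S$ and $S'$ so that they agree except at the dates $3t-1$, and let $V=V(S)$. Consider a chosen empty interval with top $x$, and let $\lambda=\ln(M/x)\ge\ln(M/S_0)$. Its contribution to $V-V'$ is

- $-\ell^2/2$ if $S$ crosses it;
- $\lambda\ell+\ell^2/2$ if $S$ jumps to $M$ from its midpoint;
- zero otherwise.

Given that $S$ reaches $x$, the first event has probability $1-O(\ell)$. The second has probability $\ell/(2(e^\lambda-1))+O(\ell^2)$.

**Variance swaps.** The conditional mean of the contribution is

$$-\frac{\ell^2}2\Big(1-\frac\lambda{e^\lambda-1}\Big)+O(\ell^3)\le-c\ell^2.$$

Thus $\Delta^-_{\rm var}\ge EV'-EV\ge cg\ell^2\ge ck/n^2$.

For $\Delta^+_{\rm var}$, use the same construction above $S_0$, with a non-decreasing sequence and jumps to $L$. Now $x$ is the bottom of the interval and $\lambda=\ln(x/L)\ge\ln(S_0/L)$. The contributions are unchanged, but the second event has probability $\ell/(2(1-e^{-\lambda}))+O(\ell^2)$. The conditional mean becomes

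$$\frac{\ell^2}2\Big(\frac\lambda{1-e^{-\lambda}}-1\Big)+O(\ell^3)\ge c\ell^2,$$

and so $\Delta^+_{\rm var}\ge ck/n^2$.

**Volatility swaps.** Return to the non-increasing sequence. On the event that there is no jump to $M$, the value of $\sqrt{V'}$ is a constant $v$ with

$$v\le3\eta<\bar\nu,\qquad v^2\le q(2w\ell)^2+q\ell^2\le5qw^2\ell^2.$$

This event has probability at least $1/2$. On it, $V'-V=g\ell^2/2$, so $\psi_{\rm vol}(S')-\psi_{\rm vol}(S)\ge g\ell^2/(4v)$.

A jump from a midpoint has probability at most $C_0g\ell$, where $C_0$ does not depend on $\eta$. On that event, $V-V'\le\lambda\ell+\ell^2/2$ and $V'\ge\ln^2(M/S_0)$. Enlarging $C_0$ if necessary, we get $\psi_{\rm vol}(S)-\psi_{\rm vol}(S')\le C_0\ell$ there. On all remaining paths, $V\le V'$. If $48\eta C_0^2\le1$, it follows that

$$\Delta^-_{\rm vol}\ge g\ell^2\Big(\frac1{8v}-C_0^2\Big)\ge\frac{g\ell^2}{16v}\ge c\,\frac{\sqrt q}{wn}.\tag{B.1}$$

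Since $w\le3n/q$, this completes the proof of (4.1).

If $G=G_n^{\rm geo}$, the logarithms of the grid points are more than $2\ell$ apart. One of any two adjacent intervals is then empty, so the argument works with $w=2$. In this case (B.1) gives $\Delta^-_{\rm vol}\ge c\sqrt k/n$.

### B.3 Three dates

One of the $n+1$ intervals $(K_j,K_{j+1})$ with $n\le j\le2n$ is empty. Write it as $(y-\delta,y+\delta)$. Then $\delta=\Theta(1/n)$ and $\rho=\ln(y/S_0)\in[\eta,3\eta]$. Fix a sign $\varepsilon=\pm1$ and let $z=y+\varepsilon\delta$.

Let $\pi$ be the call prices of the following martingale $S$, which is constant after date 3.

1. At date 1, it moves to $A$ or to $y$. At $A$, it stays forever.
2. At date 2, it moves from $y$ to $y\pm\delta$.
3. At date 3, it stays put if it is at $z$. From the other endpoint, it moves to $A$ or $B$.

Let $S'$ be any calibrated $F$-valued model. By (∗), $S'_1$ and $S'_2$ both have the law of $S_2$, and $S'_i$ has the law of $S_3$ for $i\ge3$. A martingale step between equal laws is null. So $S'_1=S'_2$, and $S'$ is constant after date 3. A path at $A$ stays there, since $A$ is the lowest charged node.

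The paths that are at $A$ on date 1 thus have the same probability and payoff in both models. The complementary event has probability at least $1/2$ for small $\eta$, and we condition on it from now on. In both models, the value at date 3 then has the same law and equals $z$ with probability $1/2$. The cap is not reached, because the three steps stay in $[A,B]$.

Let $\Phi(x_1,x_2,x_3)$ be the realized volatility of the path $(S_0,x_1,x_2,x_3)$. For $x_1,x_2\in[y-\delta,y+\delta]$, we have $\Phi\ge\eta$. Taylor's formula gives

$$\Phi(x_1,x_2,x_3)=\Phi(y,y,x_3)+(x_1-y)f_1(x_3)+(x_2-y)f_2(x_3)+O(\delta^2),$$

where the implied constant depends on $\eta$, and

$$f_1(x)=\frac{\rho}{y\sqrt{\rho^2+\ln^2(x/y)}},\qquad f_2(x)=\frac{-\ln(x/y)}{y\sqrt{\rho^2+\ln^2(x/y)}}.$$

For $f\in\{f_1,f_2\}$, let $\bar f$ be the affine function that agrees with $f$ at $A$ and $B$. Put $\Gamma f=\bar f(y)-f(y)$. On $\{A,z,B\}$,

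$$f(x)=\bar f(x)-(\Gamma f+O(\delta))1_{x=z}.$$

In either model, let $D=\pm\delta$ be the value at date 2 minus $y$, and let $Y$ be the value at date 3. Since $ED=0$ and $E(Y\mid D)=y+D$, we have $E(D\bar f(Y))=O(\delta^2)$. Hence

$$E(Df(Y))=-t\,\Gamma f+O(\delta^2),\qquad t=E(D1_{Y=z}),\qquad|t|\le\delta/2.$$

For $S$, we have $S_1=y$ and $t=\varepsilon\delta/2$. For $S'$, we have $S'_1-y=D$. The number $\mu=E\Phi(y,y,Y)$ is common to both models. Therefore

$$E\psi_{\rm vol}(S)=\mu-\frac{\varepsilon\delta}2\Gamma f_2+O(\delta^2),\qquad|E\psi_{\rm vol}(S')-\mu|\le\frac\delta2|\Gamma f_1+\Gamma f_2|+O(\delta^2).$$

As $\eta\to0$, uniformly in the choice of $y$,

$$y\,\Gamma f_1\to-1,\qquad y\,\Gamma f_2\to\tfrac9{10}-\tfrac1{10}=\tfrac45.$$

Fix $\eta$ so small that $\Gamma f_2-|\Gamma f_1+\Gamma f_2|\ge1/(2S_0)$, and take $n$ large. If $\varepsilon=-1$, then $E\psi_{\rm vol}(S)$ exceeds the value of every calibrated $F$-valued model by at least $c\delta$. If $\varepsilon=1$, it is below every such value by at least $c\delta$. This proves (4.2). □

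## C Proof of Theorem 4.3

Write $\psi=\psi_{\rm vol}$.

**An unrestricted model.** Let $x^*=(S_0-pM)/(1-p)\in(L,S_0)$. Consider the martingale that descends from $S_0$ to $x^*$ in $m$ equal logarithmic steps, unless it jumps to $M$. It reaches $M$ with probability $p$, so it is calibrated. Hence

$$\pi_{\inf}([L,M])\le\bar\nu p+\ln(S_0/L)/\sqrt m.\tag{C.1}$$

**A pathwise inequality.** Put

$$\gamma=\frac{K-S_0}2,\qquad u(x)=\frac{x-L}{M-L},\qquad\varphi_0(x)=\frac{(x-K)^+}{M-K}.$$

Let $\varphi(x)=(x-K+\gamma)^2/(4\gamma(M-K))$ on $[K-\gamma,K+\gamma]$, and let $\varphi=\varphi_0$ elsewhere. Then $\varphi$ is convex and $C^1$, and $\varphi\ge\varphi_0$. Set $g=1-u+\varphi$, and let $T_x$ be the tangent to $g$ at $x$. On $[L,M]$, the following hold.

1. $g\ge1-u(K)>1/2$.
2. $g''\le1/(M\bar\nu)^2$ almost everywhere, by the assumption on the cap.
3. $T_x\ge0$. Indeed, $T_x(M)=\varphi(x)+\varphi'(x)(M-x)\ge0$, while by convexity $T_x(L)\ge T_M(L)=1-(K-L)/(M-K)>0$.

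Let $S$ be a calibrated $F$-valued model. Let $\nu_i$ be its capped running volatility, and set $a_i=\bar\nu-\nu_i$. We claim that

$$D_i:=a_iT_{S_i}(S_{i+1})-a_{i+1}g(S_{i+1})\ge0.$$

If $a_{i+1}=0$, this follows from property 3. Otherwise, with $r=\ln(S_{i+1}/S_i)$,

$$a_{i+1}=\frac{\bar\nu^2-\nu_i^2-r^2}{\bar\nu+\nu_{i+1}}\le a_i\Big(1-\frac{r^2}{\bar\nu^2}\Big).$$

Since $|S_{i+1}-S_i|\le M|r|$, properties 1 and 2 give

$$g(S_{i+1})-T_{S_i}(S_{i+1})\le\frac{r^2}{2\bar\nu^2}\le g(S_{i+1})\frac{r^2}{\bar\nu^2}.$$

These two inequalities prove the claim.

By the martingale property, $E\sum_iD_i=\bar\nu(1-u(S_0))-E(a_mg(S_m))$. Also, with all functions evaluated at $S_m$,

$$(\psi-\bar\nu\varphi_0)-\big(\bar\nu(1-u)-a_mg\big)\ge(\bar\nu-a_m)(u-\varphi_0)\ge0.$$

Taking expectations gives $E\psi-\bar\nu p\ge E\sum_iD_i$.

Let $\Omega_0$ be the event that $S_i\le K-\gamma$ for all $i$. The function $g$ is affine below $K-\gamma$, so on $\Omega_0$ we have $D_i=(a_i-a_{i+1})g(S_{i+1})\ge(a_i-a_{i+1})/2$. Therefore

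$$E\psi\ge\bar\nu p+\tfrac12E(\psi1_{\Omega_0}).\tag{C.2}$$

**The effect of the grid.** Erasing the loops of an $F$-valued path leaves fewer than $|F|$ of its steps, and these lead from $S_0$ to $S_m$. By the Cauchy–Schwarz inequality, $\sqrt V\ge|S_m-S_0|/(M\sqrt{|F|})$. This lower bound and $\bar\nu$ are both at most 1, so

$$\psi\ge\frac{\bar\nu\,|S_m-S_0|}{M\sqrt{|F|}}.$$

Finally, $P(\Omega_0^c)\ge P(S_m>K)\ge p$. Optional stopping at the first date on which $S$ exceeds $K-\gamma=S_0+\gamma$ gives

$$E\big((S_0-S_m)1_{\Omega_0}\big)\ge\gamma P(\Omega_0^c)\ge\gamma p.$$

Substituting in (C.2) yields

$$\pi_{\inf}(F)\ge\bar\nu p+\frac{\bar\nu\gamma p}{2M\sqrt{|F|}}.$$

Together with (C.1), this proves the theorem. □
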